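# On the Regret of Fixed-Confidence ε-Best Arm Identification: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits ε-best arm identification (ε-BAI) when a policy is charged for its cumulative regret. Jin, Yang and Tan recently proved that their algorithm `KLUCB+Greedy` is (ε, δ)-PAC for every δ and returns the best arm with probability tending to one. They also showed that it has expected regret $(C^*(\boldsymbol\mu)+o(1))\log(1/\delta)$ and sample complexity $o(\log(1/\delta)(\log\log(1/\delta))^2)$. We give a short, self-contained proof of this theorem, for the same algorithm with the same constants. Its core is one pathwise lemma: every arm has a deterministic quota of pulls, and on a high-probability event an arm that exceeds its quota is the best arm and is eventually returned. We also reprove the accompanying regret lower bounds by rounding the pull counts to a finite grid. The weak law of large numbers then replaces the minimax and martingale arguments of the original proof.

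## 1 Introduction

In a multi-armed bandit, a learner samples sequentially from $K$ reward distributions with unknown means. Fixed-confidence ε-BAI asks the learner to stop and name an arm that is within ε of the best, with error probability at most δ. When each sample is a treatment given to a patient, the regret accumulated before stopping is a more relevant cost than the number of samples.

Jin, Yang and Tan [9] studied this cost for one-dimensional exponential families. Their main theorem [9, Theorem 5.1] shows that `KLUCB+Greedy` attains the regret constant $C^*(\boldsymbol\mu)=\sum_{i\ge2}\Delta_i/\mathrm{kl}(\mu_i,\mu_1+\varepsilon)$. Their lower bounds show that no smaller constant is possible for policies that asymptotically return the best arm. The regret of the algorithm and the identity of its output are handled there by two separate and fairly long arguments.

This paper simplifies the analysis in three ways.

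1. We derive the regret limit and the convergence of the output to the best arm from one statement, Lemma C.4. The idea is to give a quota to the *best* arm as well as to the others. The regret bound holds because no suboptimal arm exceeds its quota. The output is the best arm because returning any other arm would force the best arm to exceed its own quota.
2. We first cap the number of pulls of each arm deterministically. Correctness for every δ then needs a single geometric sum, with no slack in the confidence bounds.
3. We prove the regret lower bounds [9, Theorems 4.2 and 4.5] by a union bound over finitely many tests between two simple hypotheses.

No lemma of [9] is assumed. Beyond basic properties of exponential families, we use only the weak law of large numbers and Ville's inequality.

## 2 Related Work

**Best Arm Identification.** Regret up to the time of identification was studied by Degenne et al. [2], and Yang et al. [13] found its optimal constant for $\varepsilon=0$. The closest work is [9]. The algorithm and all three theorems below come from that paper, and we know of no other proof of them. We reuse some of its ideas, which are identified in Section 5.3.

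Our change of measure is the classical one of Lai and Robbins [10], which also underlies the strong converse in Stein's lemma. Garivier and Kaufmann [6] applied it to ε-BAI under restrictions on the sampling rule. Degenne and Koolen [1] removed these restrictions with a minimax mixture of alternatives, and [9] adapts their method to regret. Our rounding argument takes the place of this mixture. In a related spirit, Degenne and Serré [3] compare adaptive sampling with reward tables of fixed size, for the sample complexity of problems with one correct answer.

**Regret Minimization.** Our confidence bound uses the peeling argument of Garivier and Cappé [5], in the form given by Ménard and Garivier [12]. It is also known that the pull counts of UCB policies are deterministic to first order; see Fan and Glynn [4], and Han et al. [7], who compare the index with its noiseless version. Lemma C.3 is an elementary comparison of this kind.

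## 3 Problem Definition

There are $K\ge2$ arms with means $\boldsymbol\mu=(\mu_1,\dots,\mu_K)$. We use the standard reward-stack model [11, Section 4.6]. The variables $X_{i,s}$, for $i\in[K]$ and $s\ge1$, are independent, and $X_{i,s}$ is the reward at the $s$-th pull of arm $i$. A policy chooses arms $A_1,A_2,\dots$ from past observations and an independent random seed. It halts at a stopping time $\tau$ and returns an arm $i_{\rm out}$.

Let $\mathcal I_\varepsilon(\boldsymbol\mu)=\{j:\mu_j\ge\max_i\mu_i-\varepsilon\}$. We take $\varepsilon>0$, although Theorem 4.1 and its proof also cover $\varepsilon=0$.

**Definition 3.1.** A policy is **(ε, δ)-PAC** if, on every instance, $\tau<\infty$ almost surely and $\mathbb P(i_{\rm out}\notin\mathcal I_\varepsilon(\boldsymbol\mu))\le\delta$. A family of policies indexed by $\delta\in(0,1)$ is **ε-PAC** if each member is (ε, δ)-PAC. It is **ε-PAC\*** if, in addition, on every instance under the standing assumptions of Section 4.1 it returns the best arm with probability tending to one as $\delta\downarrow0$.

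We label a best arm as arm 1 and put $\Delta_i=\mu_1-\mu_i$. If $N_i(t)$ counts the pulls of arm $i$ up to time $t$, the regret is $R_{\boldsymbol\mu}(\tau)=\sum_{i\ge2}\Delta_iN_i(\tau)$.

## 4 Lower Bounds

We first specify the reward model and then state the two lower bounds. Both are proved in Appendix B.

### 4.1 One-Dimensional Exponential Family

Rewards have densities $\exp(\theta x-b(\theta))$ with respect to a fixed measure, where θ ranges over the interior of the natural parameter space. The means $b'(\theta)$ fill an open interval $I$. For $y\in I$, let $\nu_y$ be the distribution with mean $y$, let $\theta(y)$ be its parameter, and let $v(y)>0$ be its variance. Since $\theta'(y)=1/v(y)$, differentiating the Kullback–Leibler divergence in its second argument gives the familiar formula (see [8])
$$\mathrm{kl}(x,y):=\mathrm{KL}(\nu_x,\nu_y)=\int_x^y\frac{z-x}{v(z)}\,dz. \tag{1}$$
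The integral also defines $\mathrm{kl}(x,y)$ when $x$ is a finite endpoint of $I$.

**Frequently Used Notations.** We write $\widehat\mu_{i,s}$ for the average of $X_{i,1},\dots,X_{i,s}$, and $\widehat\mu_i(t)=\widehat\mu_{i,N_i(t)}$. These averages lie in the closure of $I$ for every regular family, including the Bernoulli and Gaussian families. If an average can leave this closure, the KL indices need a convention. We then project it onto the closure, and the proofs are unchanged. Throughout,
$$u:=\mu_1+\varepsilon.$$

Asymptotic statements refer to $\delta\downarrow0$ with everything else fixed. For these statements our standing assumptions, both made in [9], are that the best arm is unique and that $[\mu_1-\varepsilon,\mu_1+\varepsilon]\subseteq I$.

### 4.2 Lower Bound on Regret

For $j\in\mathcal I_\varepsilon(\boldsymbol\mu)$, let $\mathrm{Alt}_j=\{\boldsymbol\lambda\in I^K:\lambda_1=\mu_1,\ j\notin\mathcal I_\varepsilon(\boldsymbol\lambda)\}$. Let $\mathcal W$ be the set of probability vectors on $\{2,\dots,K\}$. Define $C_j(\boldsymbol\mu)\in(0,\infty]$ by
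$$\frac1{C_j(\boldsymbol\mu)}=\sup_{\boldsymbol w\in\mathcal W}\ \inf_{\boldsymbol\lambda\in\mathrm{Alt}_j}\ \sum_{i\ge2}w_i\frac{\mathrm{kl}(\mu_i,\lambda_i)}{\Delta_i}. \tag{2}$$

**Theorem 4.1** ([9, Theorem 4.2]). *Every ε-PAC family satisfies*
$$\liminf_{\delta\downarrow0}\frac{\mathbb E[R_{\boldsymbol\mu}(\tau)]}{\log(1/\delta)}\ge C(\boldsymbol\mu):=\min_{j\in\mathcal I_\varepsilon(\boldsymbol\mu)}C_j(\boldsymbol\mu).$$

### 4.3 Lower Bound on Regret for ε-PAC\* Families

**Theorem 4.2** ([9, Proposition 4.3 and Theorem 4.5]). *Every ε-PAC\* family satisfies*
$$\liminf_{\delta\downarrow0}\frac{\mathbb E[R_{\boldsymbol\mu}(\tau)]}{\log(1/\delta)}\ge C_1(\boldsymbol\mu)=C^*(\boldsymbol\mu):=\sum_{i\ge2}\frac{\Delta_i}{\mathrm{kl}(\mu_i,u)}. \tag{3}$$

## 5 The Analysis of `KLUCB+Greedy`

This section outlines the argument, recalls the algorithm, and states the main theorem.

### 5.1 High Level Overview

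Without noise, the upper confidence bound (UCB) of arm $i$ would fall below a level $y>\mu_i$ after about $\log(1/\delta)/\mathrm{kl}(\mu_i,y)$ pulls. Outside an event of negligible probability, this remains true with noise. Statements about UCBs can therefore be translated into statements about pull counts, and back.

The *quota* of an arm is the number of pulls that brings its UCB just below $u$. Suppose the algorithm selects an arm whose quota is already used up. Then all UCBs must be at most $u$, so all arms are well sampled and all empirical means are accurate. The round is therefore greedy, the selected arm is arm 1, and arm 1 remains the candidate until the end.

This bounds the pulls of every suboptimal arm by its quota. It also determines the output. To return $j\ne1$, the algorithm must push the UCB of arm 1 down to $\mu_j+\varepsilon<u$. That takes more than the quota of arm 1, after which arm 1 is the only possible output.

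### 5.2 The Algorithm

The inputs are ε, δ and a finite bound $V\ge\sup_{y\in I}v(y)$. Put $Q=128e^4$ and
$$\ell=\max\{\log(1/\delta),\,32,\,2\log K,\,\varepsilon^4\},\qquad \zeta=\min\Big\{\frac1{\sqrt{\log\ell}},\frac\varepsilon4\Big\}. \tag{4}$$
Thus $\ell$ is $\log(1/\bar\delta)$ in the notation of [9]. For $x\in\{1,K\}$ and $s\ge1$, let
$$F_x=\ell+\log(Qx\ell^2),\qquad f_s(x)=F_x-\log\min\{1,s\varepsilon^2/V\}. \tag{5}$$
The confidence bounds after $s$ pulls are
$$\begin{aligned}U_{i,s}&=\sup\{y\in I:s\,\mathrm{kl}(\widehat\mu_{i,s},y)\le f_s(1)\},\\ L_{i,s}&=\inf\{y\in I:s\,\mathrm{kl}(\widehat\mu_{i,s},y)\le f_s(K)\}.\end{aligned} \tag{6}$$
Write $U_i(t)=U_{i,N_i(t)}$, $L_i(t)=L_{i,N_i(t)}$ and $\overline U(t)=\max_iU_i(t)$. The horizon is $T=3K+\lceil32KVF_K/\zeta^2\rceil$. Ties are broken arbitrarily.

> **Algorithm 1** `KLUCB+Greedy` [9]
>
> Pull every arm once, and let the candidate $a(K-1)$ be an empirically best arm. For $t=K,\dots,T-1$:
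>
> 1. Form $\mathcal C_t=\{i:\widehat\mu_i(t)\ge\overline U(t)-\varepsilon+7\zeta/2\}$.
> 2. *UCB round* ($\mathcal C_t=\emptyset$). Keep $a(t)=a(t-1)$ and select $A_{t+1}\in\arg\max_iU_i(t)$.
> 3. *Greedy round* ($\mathcal C_t\ne\emptyset$). If $\max_{i\in\mathcal C_t}\widehat\mu_i(t)\ge\widehat\mu_{a(t-1)}(t)+\zeta$, let $a(t)$ attain this maximum. Otherwise keep $a(t)=a(t-1)$. Select $A_{t+1}=a(t)$.
> 4. If $L_{a(t)}(t)\ge\max_{i\ne a(t)}U_i(t)-\varepsilon+2\zeta$, stop with $\tau=t$ and $i_{\rm out}=a(t)$. Otherwise pull $A_{t+1}$.
>
> If the loop finishes, stop with $\tau=T$ and return an empirically best arm.

A nonempty $\mathcal C_t$ contains every empirically best arm. Hence, in every greedy round,
$$\widehat\mu_{a(t)}(t)\ \ge\ \max_i\widehat\mu_i(t)-\zeta\ \ge\ \overline U(t)-\varepsilon+5\zeta/2. \tag{7}$$
This is the only property of the update in Step 3 that we use.

### 5.3 Main Results

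**Theorem 5.1** ([9, Theorem 5.1]). *Suppose that all variances in the exponential family are at most $V$. Then Algorithm 1 is (ε, δ)-PAC for every $\delta\in(0,1)$, and the resulting family is ε-PAC\*. Moreover,*
$$\lim_{\delta\downarrow0}\frac{\mathbb E[R_{\boldsymbol\mu}(\tau)]}{\log(1/\delta)}=C^*(\boldsymbol\mu) \tag{8}$$
*and*
$$\lim_{\delta\downarrow0}\frac{\mathbb E[\tau]}{\log(1/\delta)(\log\log(1/\delta))^2}=0. \tag{9}$$

The proof is in Appendix C. It establishes both directions of (8) without using the lower bounds of Section 4. The table compares the two analyses.

| Claim | Proof in [9] | Proof here |
|---|---|---|
| Correctness | Two peeling arguments, and a bound on the probability of reaching $T$ | A deterministic cap and one peeling argument |
| Regret limit | Three sums estimated separately, together with the information-theoretic lower bound | The quota lemma and the stopping rule |
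| Output is the best arm | Six kinds of events, nested cases, and uniform continuity of the inverse of kl | The same lemma and the stopping rule |
| Lower bounds | Separation and Carathéodory's theorem, a mixture of alternatives, and a stopped martingale bound | Rounding and the weak law |

Three ideas are taken from [9, Appendix D]. The two calculations in Lemma C.1 appear there within a probabilistic estimate, and we observe that they hold pathwise. The level $u-5\zeta$ comes from the regret analysis there. Finally, one sub-case of the ε-PAC\* proof there observes that small UCBs make all empirical means accurate and so freeze the candidate. With quotas, that observation covers every case and also yields the regret bound.

## 6 Conclusion and Future Work

The guarantees of `KLUCB+Greedy` follow from a cap on the pull counts, one confidence bound, and one pathwise lemma about quotas. The regret lower bounds follow from finitely many two-point changes of measure. We have not revisited the auxiliary results of [9] on the trade-off between regret and sample complexity or on the ratio $C^*(\boldsymbol\mu)/C(\boldsymbol\mu)$. We also leave open the question, raised there, of attaining $C(\boldsymbol\mu)$ when it is smaller than $C^*(\boldsymbol\mu)$.

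## A Useful Inequalities and Equalities

Let $x$ lie in the closure of $I$, and let $\mu,y\in I$. Bounding $v$ by $V$ in (1), and splitting the integral at μ, give respectively
$$\mathrm{kl}(x,y)\ge\frac{(x-y)^2}{2V}, \tag{10}$$
$$\mathrm{kl}(x,y)=\mathrm{kl}(\mu,y)+\mathrm{kl}(x,\mu)+(\mu-x)\big(\theta(y)-\theta(\mu)\big). \tag{11}$$

We also need the standard maximal form of Chernoff's bound (cf. [12, Lemma 4]).

**Lemma A.1.** *For every arm $i$ and all real $m,r>0$,*
$$\mathbb P\big(\exists s\ge m:\ \widehat\mu_{i,s}\le\mu_i,\ \mathrm{kl}(\widehat\mu_{i,s},\mu_i)>r\big)\le e^{-mr}.$$
*The same bound holds with $\widehat\mu_{i,s}\ge\mu_i$.*

*Proof.* If the event is nonempty, there is $x\in I$ with $x<\mu_i$ and $\mathrm{kl}(x,\mu_i)=r$, and the event implies $\widehat\mu_{i,s}<x$ for some $s\ge m$. The likelihood ratio $M_s=\prod_{k\le s}(d\nu_x/d\nu_{\mu_i})(X_{i,k})$ is a nonnegative martingale with mean one. The quantity $s^{-1}\log M_s$ is a decreasing affine function of the sample average, with value $r$ at $x$. The event therefore implies $\sup_sM_s\ge e^{mr}$. Ville's inequality, $\mathbb P(\sup_sM_s\ge c)\le1/c$, gives the bound. The other tail is symmetric. ∎

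Letting $r\to\infty$ shows that all $\mathrm{kl}(\widehat\mu_{i,s},\mu_i)$ are finite almost surely, and we discard the exceptional null set. By (1), the map $y\mapsto\mathrm{kl}(\widehat\mu_{i,s},y)$ is then continuous and increases strictly from zero as $y$ moves away from $\widehat\mu_{i,s}$. Hence $L_{i,s}\le\widehat\mu_{i,s}\le U_{i,s}$ and, for $y\in I$,
$$U_{i,s}\le y\iff\widehat\mu_{i,s}\le y\ \text{ and }\ s\,\mathrm{kl}(\widehat\mu_{i,s},y)\ge f_s(1). \tag{12}$$

## B Proofs of the Lower Bounds

In this appendix $\ell=\log(1/\delta)$. Both theorems follow from the next lemma, which is proved in Appendix B.2.

**Lemma B.1.** *For every ε-PAC family, every $j\in\mathcal I_\varepsilon(\boldsymbol\mu)$ and every $0<c<C_j(\boldsymbol\mu)$,*
$$\mathbb P_{\boldsymbol\mu}\big(i_{\rm out}=j,\ R_{\boldsymbol\mu}(\tau)\le c\ell\big)\to0.$$

### B.1 Proofs of Theorems 4.1 and 4.2

Let $0<c<C(\boldsymbol\mu)$. The output lies outside $\mathcal I_\varepsilon(\boldsymbol\mu)$ with probability at most δ, so summing Lemma B.1 over $j$ gives $\mathbb P(R_{\boldsymbol\mu}(\tau)\le c\ell)\to0$. Thus $\mathbb E[R_{\boldsymbol\mu}(\tau)]\ge(1-o(1))c\ell$, which proves Theorem 4.1.

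For an ε-PAC\* family only $j=1$ is needed, so the same conclusion holds for every $c<C_1(\boldsymbol\mu)$. It remains to compute this constant. A vector with $\lambda_1=\mu_1$ lies in $\mathrm{Alt}_1$ exactly when $\lambda_i>u$ for some $i\ge2$. The infimum in (2) is therefore $\min_{i\ge2}w_i\,\mathrm{kl}(\mu_i,u)/\Delta_i$. This minimum is largest when its terms are equal, and their common value is then $1/C^*(\boldsymbol\mu)$. This proves Theorem 4.2. ∎

### B.2 Proof of the Supporting Lemma

*Proof of Lemma B.1.* Choose $h>0$ such that $c':=c+h\sum_{i\ge2}\Delta_i<C_j(\boldsymbol\mu)$. The grid
$$\mathcal X=\Big\{(x_2,\dots,x_K)\in\{h,2h,\dots\}^{K-1}:\ \sum_{i\ge2}\Delta_ix_i\le c'\Big\}$$
is finite and does not depend on δ. If $R_{\boldsymbol\mu}(\tau)\le c\ell$, rounding each $N_i(\tau)/\ell$ up to a positive multiple of $h$ produces a point of $\mathcal X$. It therefore suffices to fix $\boldsymbol x\in\mathcal X$ and show that
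$$E=\{i_{\rm out}=j,\ N_i(\tau)\le x_i\ell\text{ for all }i\ge2\}$$
has vanishing probability.

Put $S=\sum_{i\ge2}\Delta_ix_i$ and take $w_i=\Delta_ix_i/S$ in (2). Since $1/C_j(\boldsymbol\mu)<1/S$, there is $\boldsymbol\lambda\in\mathrm{Alt}_j$ with
$$D:=\sum_{i\ge2}x_i\,\mathrm{kl}(\mu_i,\lambda_i)<1.$$
The PAC property gives $\mathbb P_{\boldsymbol\lambda}(E)\le\delta$.

The event $E$ is determined by the seed, the rewards of arm 1, and the first $\lfloor x_i\ell\rfloor$ rewards of each arm $i\ge2$. The seed and the rewards of arm 1 have the same law under $\boldsymbol\mu$ and $\boldsymbol\lambda$. The log-likelihood ratio of all these variables is thus
$$Z=\sum_{i\ge2}\ \sum_{s\le x_i\ell}\log\frac{d\nu_{\mu_i}}{d\nu_{\lambda_i}}(X_{i,s}).$$
The number of terms is deterministic, so the weak law gives $Z/\ell\to D$ in $\mathbb P_{\boldsymbol\mu}$-probability. For any fixed $\gamma\in(D,1)$,
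$$\mathbb P_{\boldsymbol\mu}(E)\le e^{\gamma\ell}\,\mathbb P_{\boldsymbol\lambda}(E)+\mathbb P_{\boldsymbol\mu}(Z>\gamma\ell)\le\delta^{1-\gamma}+o(1)\to0.\qquad∎$$

## C Proof of Correctness, Regret Bound and Sample Complexity

We deduce Theorem 5.1 from four lemmas, which are proved in Appendix C.3. Let
$$n=\lceil8VF_K/\zeta^2\rceil.$$
For small δ we have $\ell=\log(1/\delta)$, $\zeta=(\log\ell)^{-1/2}$ and $n=O(\ell\log\ell)$.

### C.1 Proof of Correctness and of the Sample Complexity (9)

The next two lemmas hold for every $\delta\in(0,1)$ and every $\boldsymbol\mu\in I^K$, whether or not the best arm is unique.

**Lemma C.1 (Cap).** *No arm is pulled more than $n$ times. In particular $\tau\le Kn<T$, so the algorithm stops in Step 4.*

**Lemma C.2 (Coverage).** *The event*
$$\mathcal E=\{U_{1,s}\ge\mu_1\text{ and }L_{i,s}\le\mu_i\text{ for all }i\in[K],\ s\le n\}$$
*has probability at least $1-\delta$.*

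Lemma C.1 gives $\tau=O(\ell\log\ell)$, which proves (9). On $\mathcal E$, the stopping rule gives
$$U_j(\tau)\le L_{i_{\rm out}}(\tau)+\varepsilon\le\mu_{i_{\rm out}}+\varepsilon\qquad\text{for all }j\ne i_{\rm out}. \tag{13}$$
If $i_{\rm out}\ne1$, taking $j=1$ yields $\mu_1\le\mu_{i_{\rm out}}+\varepsilon$. The output is therefore ε-best on $\mathcal E$, and the algorithm is (ε, δ)-PAC. ∎

### C.2 Proof of the ε-PAC\* Property and of the Regret Limit (8)

Fix $0<\eta<\min\{\varepsilon,\Delta_2,\dots,\Delta_K\}$ and let $J=[u-\eta,u]$. This is a compact subinterval of $I$ lying above $\mu_1$, so $\mathrm{kl}(\mu_i,y)$ is bounded away from zero and infinity for $y\in J$. Put $\ell_\pm=\ell\pm\ell^{2/3}$.

From now on δ is below a deterministic threshold. In particular, we assume that $5\zeta\le\eta$ and that $\ell_-/\mathrm{kl}(\mu_i,y)\ge\sqrt\ell$ for all $i$ and all $y\in J$. Define
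$$\mathcal G=\{s\,\mathrm{kl}(\widehat\mu_{i,s},\mu_i)\le3\log\ell\text{ for all }i\in[K],\ s\le n\}.$$
Lemma A.1 and a union bound give $\mathbb P(\mathcal G^c)\le2Kn/\ell^3$.

**Lemma C.3 (UCBs and counts).** *On $\mathcal G$, the following hold for all $i\in[K]$, $s\le n$ and $y\in J$.*

*(a) If $s\ge\sqrt\ell$, then $|\widehat\mu_{i,s}-\mu_i|\le\zeta$.*

*(b) If $U_{i,s}\le y$, then $s\ge\ell_-/\mathrm{kl}(\mu_i,y)$.*

*(c) If $s\ge\ell_+/\mathrm{kl}(\mu_i,y)$, then $U_{i,s}\le y$.*

For every arm, including arm 1, define the quota
$$n_i=\Big\lceil\frac{\ell_+}{\mathrm{kl}(\mu_i,u-5\zeta)}\Big\rceil=\frac{(1+o(1))\,\ell}{\mathrm{kl}(\mu_i,u)}. \tag{14}$$

**Lemma C.4 (Quota).** *On $\mathcal G$, if $N_i(\tau)>n_i$ for some arm $i$, then $i=1$ and $i_{\rm out}=1$.*

**The output.** Work on $\mathcal E\cap\mathcal G$ and suppose that $i_{\rm out}\ne1$. Then (13) gives $U_1(\tau)\le u-\eta$. By Lemma C.3(b),
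$$N_1(\tau)\ge\frac{\ell_-}{\mathrm{kl}(\mu_1,u-\eta)}>n_1.$$
The last inequality holds for small δ by (14), because $\mathrm{kl}(\mu_1,u-\eta)<\mathrm{kl}(\mu_1,u)$. Lemma C.4 now gives $i_{\rm out}=1$, a contradiction. Since $\mathbb P(\mathcal E\cap\mathcal G)\to1$, the family is ε-PAC\*.

**The regret.** On $\mathcal E\cap\mathcal G$ we now know that $i_{\rm out}=1$, so (13) gives $U_i(\tau)\le u$ for every $i\ge2$. Lemmas C.3(b) and C.4 yield
$$\frac{\ell_-}{\mathrm{kl}(\mu_i,u)}\le N_i(\tau)\le n_i\qquad(i\ge2).$$
By Lemma C.1, the complement of $\mathcal E\cap\mathcal G$ contributes at most $n(\delta+2Kn/\ell^3)=o(1)$ to $\mathbb E[N_i(\tau)]$. Hence $\mathbb E[N_i(\tau)]/\ell\to1/\mathrm{kl}(\mu_i,u)$. Multiplying by $\Delta_i$ and summing proves (8). ∎

### C.3 Proofs of the Supporting Lemmas

*Proof of Lemma C.1.* If $s\ge n$, then $s\varepsilon^2/V\ge1$ because $\varepsilon\ge4\zeta$. Thus $f_s(1)\le f_s(K)=F_K\le s\zeta^2/(8V)$. By (10), both $U_{i,s}$ and $L_{i,s}$ are then within $\zeta/2$ of $\widehat\mu_{i,s}$.

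Suppose that round $t$ selects an arm $i$ with $N_i(t)\ge n$. In a UCB round we would have
$$\widehat\mu_i(t)\ge\overline U(t)-\zeta/2\ge\overline U(t)-\varepsilon+7\zeta/2,$$
contradicting $\mathcal C_t=\emptyset$. So the round is greedy and $i=a(t)$. By (7),
$$L_i(t)\ge\widehat\mu_i(t)-\zeta/2\ge\overline U(t)-\varepsilon+2\zeta.$$
The algorithm therefore stops before pulling arm $i$. Finally, $Kn\le K+8KVF_K/\zeta^2<T$. ∎

*Proof of Lemma C.2.* From $\ell\ge32$ and $\ell\ge2\log K$ we get $F_K\le2\ell$. Also $\varepsilon^2/\zeta^2=\max\{\varepsilon^2\log\ell,16\}\le\ell$, since $\varepsilon^2\le\sqrt\ell$ and $\log\ell\le\sqrt\ell$. If $n\ge2$, then $n\le16VF_K/\zeta^2$, and so $n\varepsilon^2/V\le32\ell^2$. Using $\min\{1,z\}\le\sqrt z$, we obtain
$$\min\{1,s\varepsilon^2/V\}\le6\ell\sqrt{s/n}\qquad(1\le s\le n).$$
This also holds trivially when $n=1$. Fix $x\in\{1,K\}$ and put $B=F_x-\log(6\ell)\in[2,2\ell]$. Then
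$$f_s(x)\ge B+\tfrac12\log(n/s)\qquad(1\le s\le n).$$

Let $q=1-1/B\ge1/2$. For $k\ge0$ and $nq^{k+1}<s\le nq^k$, we have
$$\frac{f_s(x)}s\ge r_k:=\frac{B+\frac k2\log(1/q)}{nq^k}.$$
Apply Lemma A.1 to each of these blocks, with $m=nq^{k+1}$ and $r=r_k$. For every arm $i$,
$$\begin{aligned}\mathbb P\big(\exists s\le n:\ \widehat\mu_{i,s}\le\mu_i,\ s\,\mathrm{kl}(\widehat\mu_{i,s},\mu_i)>f_s(x)\big)&\le\sum_{k\ge0}e^{-qB}q^{kq/2}\le\frac{e^{1-B}}{1-q^{1/4}}\\&\le4Be^{1-B}\le\frac{48e}{Qx}\,e^{-\ell}\le\frac\delta{2x}.\end{aligned}$$
Here we used $q^{1/4}\le1-1/(4B)$ and $e^{-B}=6e^{-\ell}/(Qx\ell)$. The same bound holds for the upper tail.

The inequality $U_{1,s}<\mu_1$ implies the lower-tail event for arm 1 with $x=1$. The inequality $L_{i,s}>\mu_i$ implies the upper-tail event for arm $i$ with $x=K$. Hence $\mathbb P(\mathcal E^c)\le\delta/2+K\cdot\delta/(2K)=\delta$. ∎

*Proof of Lemma C.3.* On $\mathcal G$, inequality (10) gives
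$$|\widehat\mu_{i,s}-\mu_i|\le\sqrt{6V(\log\ell)/s},$$
which proves (a) for small δ. Now apply (11) with $x=\widehat\mu_{i,s}$ and $\mu=\mu_i$. Since $\theta(\cdot)$ is bounded on $J$ and $s\le n=O(\ell\log\ell)$,
$$\big|s\,\mathrm{kl}(\widehat\mu_{i,s},y)-s\,\mathrm{kl}(\mu_i,y)\big|\le3\log\ell+O\big(\sqrt{n\log\ell}\big)=O\big(\sqrt\ell\log\ell\big).$$
Moreover, $f_s(1)=\ell+O(\log\ell)$ by (5). The implied constants do not depend on $s$, $y$ or the sample path. For small δ, therefore,
$$s\,\mathrm{kl}(\mu_i,y)-\ell_+\ \le\ s\,\mathrm{kl}(\widehat\mu_{i,s},y)-f_s(1)\ \le\ s\,\mathrm{kl}(\mu_i,y)-\ell_-.$$
The right-hand inequality and (12) give (b). In (c) we have $s\ge\sqrt\ell$, so $\widehat\mu_{i,s}\le\mu_1+\zeta\le y$ for small δ. The left-hand inequality and (12) then give (c). ∎

*Proof of Lemma C.4.* Let $t\in[K,\tau)$ be the round with $A_{t+1}=i$ and $N_i(t)=n_i$. By Lemma C.1 all counts are at most $n$, so Lemma C.3 applies throughout. Parts (c) and (a) give
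$$U_i(t)\le u-5\zeta\qquad\text{and}\qquad\widehat\mu_i(t)\le\mu_1+\zeta.$$
It follows that $\overline U(t)\le u$. In a UCB round this holds because $\overline U(t)=U_i(t)$, and in a greedy round it follows from (7).

By part (b) with $y=u$, every arm has at least $\sqrt\ell$ pulls at time $t$. By part (a), every empirical mean stays within ζ of its true mean from time $t$ until time τ. All gaps exceed $3\zeta$, so the first inequality in (7) forces the candidate to be arm 1 in every greedy round from $t$ onward.

Round $t$ itself is greedy. Otherwise $\overline U(t)=U_i(t)\le u-5\zeta$, and then
$$\widehat\mu_1(t)\ge\mu_1-\zeta\ge\overline U(t)-\varepsilon+4\zeta$$
would put arm 1 in $\mathcal C_t$. Hence $i=a(t)=1$. UCB rounds leave the candidate unchanged, so $i_{\rm out}=a(\tau)=1$. ∎
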